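# Duplicated Feedback in Adversarial Bandits with Multiple Play and Unknown Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the adversarial bandit with multiple play and unknown delay when feedback can be delivered more than once. Without time stamps, a copy of old feedback looks like new feedback. However, the $k$ losses of one round return together, so the chosen subset of the $K$ arms can serve as an identifier. Suppose the first copy arrives within $\bar d$ slots and the last within $W$ slots. For $k\le K/2$ and $T\ge K$, the minimax regret is shown to be, up to logarithmic factors,

$$\sqrt{kKT}+k\sqrt{\bar dT}+\min\Big\{\sqrt{WT},\ K^{1/3}T^{2/3}+\sqrt{WT\big/\tbinom{K-1}{k-1}}\Big\}.$$

With single play, copies that can arrive $W$ slots late are as harmful as a delay of $W$ slots. With multiple play, unlimited duplication costs only logarithmic factors as long as $T\le k^3K$.

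## I. Introduction

In the adversarial multi-armed bandit (MAB) with multiple play, a learner selects $k$ of $K$ arms in each of $T$ slots and observes the losses of these arms [1]. Its aim is to do nearly as well as the best fixed subset.

The observations often come late. If they carry time stamps, the effect of delay is well understood for single play [2], [3]. For multiple play with delay $\bar d$, the regret over long horizons is of order $\sqrt{kKT}+k\sqrt{\bar dT}$ up to logarithms [4].

The delay is called *unknown* if the feedback names the arms but not the slot. This model was introduced for single play in [5]. Odeyomi [6] extended it to multiple play, with the arms of one slot sharing one delay.

A time stamp also lets the receiver discard duplicates, and the works above assume that there are none. Consider the frequency-hopping transmitter that motivates [6]. If a relay retransmits a channel report, the transmitter cannot tell whether a subset of channels failed twice or one failure was reported twice. Counting every copy biases its estimates, and so does ignoring repeated reports. An advertiser whose event log is delivered "at least once" has the same difficulty. The learner can avoid the ambiguity by playing a subset it has not used recently, but low regret requires it to settle on one subset. This paper determines the cost of that conflict.

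The contributions are: (i) a formulation of multiple play with unknown delay and duplicated feedback; (ii) an algorithm, named NONCE.M, that attains the rate in the abstract, and that does not need to know $W$ when $k$ is at least logarithmic in $T$; (iii) a lower bound that matches up to logarithmic factors, jointly in $k,K,\bar d,W$ and $T$.

### A. Related work

The closest works are [4]–[6], all of which deliver each report once. With total delay $D$, the bound stated in [6] for the regret divided by $k$ is $O(\sqrt{\bar dk(T+D)K(1+\ln K)})$. Without duplicates, Theorem 1 gives $O((\sqrt{KT/k}+\sqrt{\bar dT})\ln K)$ for the same quantity. No result of [6] is used below. Composite anonymous feedback [7] and the unstamped stochastic reports of [8] also count every loss once. Channels that reorder and duplicate messages are classical in distributed computing [9], but we know of no regret analysis for them.

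Several tools are borrowed. Random block lengths that compensate for unobservable slots come from [7] and from the blinded bandit [10], where switching, rather than repeating, destroys feedback. A concave function of the entropy is used as a regularizer in [11] for a different purpose. Exploration at random slots of a block comes from [12], and shifted loss estimates from [13]. The treatment of unapplied updates follows the view of delay in [14]. The $T^{2/3}$ lower bound uses the dichotomy known from weakly observable feedback graphs [15].

## II. Problem setting

### A. Multiple Play with Unknown Delay

The arms are $\{1,\dots,K\}$, with $1\le k\le K/2$ and $T\ge K$. An *action* is a set $S$ of $k$ arms, and $\mathbf 1_S$ is its indicator vector. In slot $t$ the learner plays an action $A_t$. This creates the *report* $(A_t,(l_t(i))_{i\in A_t})$, which does not contain $t$. At the end of slot $t$, the learner receives a set $\mathcal L_t$ of reports created in slots up to $t$. The regret is

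$$Reg_T=\mathbb E\sum_{t=1}^T\langle \mathbf 1_{A_t},l_t\rangle-\min_S\sum_{t=1}^T\langle \mathbf 1_S,l_t\rangle .$$

**Assumption 1**: The losses $l_t\in[0,1]^K$ are fixed before the game.

**Assumption 2**: The report of slot $s$ is delivered at least once in slots $s,\dots,s+\bar d$.

### B. Multiple Play with Duplicated Feedback

**Assumption 3**: The report of slot $s$ may be delivered any number of times, but not after slot $s+W$.

The integers $1\le\bar d\le W\le T$ are known to the learner, except in the Corollary. The channel may choose its deliveries after seeing the actions played so far. The case $W=T$ puts no limit on duplicates. It includes a learner that only sees the union of all reports so far, with identical reports merged.

Throughout, $C$ and $c$ denote positive absolute constants, and

$$N=\tbinom{K-1}{k-1},\qquad W^*=\min\{W,\ K^{2/3}T^{1/3}+W/N\},$$

$$\lambda=\ln(eK),\qquad L=\lceil4\log_2T\rceil,\qquad r=\min\{k,L\}.$$

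A slot $t$ is *clean* if $A_t$ is played in no other slot of $[t-W,t+\bar d]$. In that case a report labelled $A_t$ arrives during $[t,t+\bar d]$, and every such report comes from slot $t$. The learner therefore knows the losses of the arms played in a clean slot by the end of slot $t+\bar d$.

## III. Proposed Algorithm

NONCE.M maintains a vector of marginal probabilities in $\mathcal P=\{p\in[0,1]^K:\sum_ip(i)=k\}$. The **Depround** algorithm [16] turns $p\in\mathcal P$ into a random action $A$ such that, for every arm $i$ and every set $S$ of arms,

$$\Pr(i\in A)=p(i),\qquad \Pr(S\subseteq A)\le\prod_{i\in S}p(i).\tag{1}$$

Define the *spread* and the entropy of $p$ by

$$\rho(p)=\min_{|S|=k}\sum_{i\in S}(1-p(i)),\qquad H(p)=-\sum_i\big[p(i)\ln p(i)+(1-p(i))\ln(1-p(i))\big].$$

When $\rho(p)\ge L$, the inequality in (1) makes a repeated action very unlikely, so duplicates do no harm. When $\rho(p)<L$, clean slots are scarce and the learner must move slowly. A small learning rate everywhere would lose a power of $k$. The algorithm therefore slows down only where the entropy is small, using

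$$R(p)=\theta_0H(p)+\theta_1\min\{H(p),2r\lambda\},\qquad \Psi(\Gamma)=\min_{p\in\mathcal P}\{\langle p,\Gamma\rangle-R(p)\}.\tag{2}$$

The parameters are

$$B=\min\{W,\ \lceil K^{2/3}T^{1/3}+8rW/N\rceil+\bar d\},\qquad \theta_0=24\sqrt{(K/k+\bar d)T},\qquad \theta_1=24\sqrt{BT}.\tag{3}$$

Since $R$ is continuous and strictly concave, the minimizer $p[\Gamma]$ in (2) is unique and continuous in $\Gamma$. It lies in $(0,1)^K$ because $H$ has infinite inward slope at the boundary.

### A. Mapping from slots to episodes

Time is divided into episodes, and episode $n$ has a vector $p_n$. If $\rho(p_n)>L$, the episode is *short* and has block length $b_n=\bar d$. Otherwise it is *long* and $b_n=B$. The learner draws $J_n$ independently with $\Pr(J_n=j)=2^{-j}$ for $j\ge1$. The episode consists of $J_n$ *measured* blocks, one *waiting* block and one *handover* block.

The vector $p_{n+1}$ is computed at the end of the waiting block. Actions are drawn by a sampler. Sampler $n$ runs from the start of the handover block of episode $n-1$ (slot 1 if $n=1$) to the end of the waiting block of episode $n$. For each measured slot it produces marks $Z_t(i)\in\{0,1\}$ with known means $q(i)$. Writing $p=p_n$, there are three cases.

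*Depround sampler*, used if $\rho(p)\ge L$. Every slot plays an independent draw of Depround$(p)$. Set $Z_t(i)=\mathbb I(i\in A_t)$ and $q(i)=p(i)$.

*Sticky sampler*, used if $\rho(p)<L$ and $B=W$. Tile $[0,k)$ by half-open intervals of lengths $p(i)$, in decreasing order of length. For $U$ uniform on $[0,1)$, take the arms whose intervals contain one of $U,U+1,\dots,U+k-1$. This is systematic sampling, and its law $\mu$ has marginals $p$. Put

$$\pi(S)=\min\Big\{\frac{\mu(S)}2,\frac1{4W}\Big\},\qquad \nu(S)=\frac{\mu(S)-\pi(S)}{1-\sum_{S'}\pi(S')}.$$

Draw a main action $M\sim\nu$ once. Each slot independently *probes* $S$, meaning that it plays $S$, with probability $\pi(S)$. With the remaining probability it plays $M$. Set $Z_t(i)=1$ if slot $t$ probes some $S\ni i$ with $S\ne M$, and no other slot of $[t-W,t+\bar d]$ probes $S$. Set

$$q(i)=\sum_{S\ni i}\pi(S)(1-\nu(S))(1-\pi(S))^{W+\bar d}.\tag{4}$$

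If $n=1$, the draws of $W$ virtual slots before slot 1 are simulated.

*Probing sampler*, used if $\rho(p)<L$ and $B<W$. Draw $M\sim$ Depround$(p)$ once. At the start of each measured block, choose for every arm $i$ an action $S_i$ such that

$$i\in S_i,\quad S_i\ne M,\quad |S_i\setminus M|\le r,\quad S_i\text{ was not played in the last }W\text{ slots}.\tag{5}$$

If $k\le L$, choose all $S_i$ from one *orbit*, that is, among the cyclic shifts modulo $K$ of one action. Play the distinct actions among the $S_i$ at distinct, uniformly random slots of the block. This is possible because $B\ge K$. All other slots play $M$. Set $Z_t(i)=1$ if slot $t$ plays $S_i$, and $q(i)=1/B$.

The update is the same in all cases. With $\beta(i)=\mathbb I(p_n(i)>1/2)$, let

$$\hat l_t(i)=\beta(i)+\frac{(l_t(i)-\beta(i))Z_t(i)}{q(i)},\qquad u_n=\sum_{j=1}^{J_n}\min\{2^{j-1},4\}\sum_{t\in\text{block }j}\hat l_t .\tag{6}$$

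A marked loss $l_t(i)$ is read from any report labelled $A_t$ that arrives in $[t,t+\bar d]$. Then

$$\Lambda_{n+1}=\Lambda_n+u_n,\qquad \Gamma_{n+1}=\Lambda_n+\alpha_nu_n,\qquad p_{n+1}=p[\Gamma_{n+1}].\tag{7}$$

Here $\alpha_n=1$ unless $\rho(p_n)>L>\rho(p[\Lambda_{n+1}])$. In that case $\alpha_n\in(0,1)$ is chosen so that $\rho(p_{n+1})=L$. A partial step is always followed by a long episode, so every short episode has $\Gamma_n=\Lambda_n$, and $\alpha_n$ exists by continuity. This rule ensures that a sampler with $\rho(p_n)<L$ and $n>1$ starts with a handover block of length $B$.

**Table I. Pseudocode for NONCE.M**

| Step | Operation |
|---|---|
| Initialization | Set the parameters by (3), $\Lambda_1=\Gamma_1=0$ and $p_1(i)=k/K$. Start sampler 1. |
| For $n=1,2,\dots$ | Repeat Steps 1–4 until slot $T$. |
| Step 1 | Set $b_n$ from $\rho(p_n)$ and draw $J_n$. |
| Step 2 | Play the measured blocks and the waiting block with sampler $n$. |
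| Step 3 | Compute $u_n$ by (6) and $p_{n+1}$ by (7). |
| Step 4 | Start sampler $n+1$ and play the handover block with it. |

### B. Upper bound on the regret

For the analysis, the last episode is completed with virtual slots in which $l_t=\hat l_t=0$. We first study an *ideal* learner that is told the true value of every marked loss. Let $\mathcal F_n$ be the history before sampler $n$ starts. It determines $p_n$, $b_n$ and the first slot of episode $n$. Write $m(i)=\min\{p(i),1-p(i)\}$.

**Lemma 1**: For $p\in\mathcal P$ the following hold.

(i) Depround$(p)$ returns any given action with probability at most $e^{-\rho(p)}$.

(ii) $\rho(p)<k$ and $\sum_im(i)\le2\rho(p)$.

(iii) If $\rho(p)\le s$ and $1\le s\le k$, then $H(p)<2s\lambda$.

**Proof**: Part (i) follows from (1) and $x\le e^{-(1-x)}$. For (ii), let $S$ hold the $k$ largest coordinates. Then $\sum_{i\notin S}p(i)=\sum_{i\in S}(1-p(i))=\rho(p)<k$. For (iii),

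$$H(p)\le\sum_im(i)\ln\frac e{m(i)}\le2s\ln\frac{eK}{2s}<2s\lambda,$$

because $x\ln(e/x)$ is concave and increasing on $[0,1]$, and $\sum_im(i)\le 2s\le K$. ∎

**Lemma 2**: The probing sampler can always make its choice. Every slot marked by the sticky or probing sampler is clean. Given $\mathcal F_n$ and $J_n$, the marks have means $q(i)$, and each slot $t$ of sampler $n$ has expected loss at most $\langle p_n,l_t\rangle+\mathbb I(B<W)\,rK/B$.

**Proof**: Suppose $B<W$ and $k>L$. Pair $L$ arms of $M$ with $L$ arms outside $M$, so that $i$ belongs to a pair. Keep the unpaired arms of $M$, and take one arm from each pair, including $i$. This gives $2^{L-1}>W+1$ actions, so one of them satisfies (5).

Suppose $B<W$ and $k\le L$. Then $r=k$, and by Lemma 1(ii) every episode is long and uses the probing sampler. Each block therefore uses at most two orbits. Since $B\ge8kW/N$, the last $W$ slots and $M$ exclude at most

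$$2\lceil W/B\rceil+1<5W/B<N/k$$

orbits. There are at least $\binom Kk/K=N/k$ orbits, and each covers all arms. Hence the choice exists.

A probe of the probing sampler at slot $t$ differs from all other actions of its block and of the preceding $W$ slots. If $[t,t+\bar d]$ reaches the next block, that block belongs to the same sampler and avoids $A_t$ by (5). So $t$ is clean. For the sticky sampler, all of $[t-W,t+\bar d]$ belongs to the same sampler, since its handover and waiting blocks have length $W$. This proves cleanliness and shows that (4) is the mean of $Z_t(i)$. The other means are immediate.

The Depround sampler has marginals $p_n$. So does the sticky sampler, whose action has law $\pi+(1-\sum\pi)\nu=\mu$. The probing sampler departs from $M$ with probability at most $K/B$, and then changes at most $r$ arms. ∎

**Lemma 3**: Let $\tau=J_nb_n$, and let $X(i)=\sum_tZ_t(i)/q(i)$, summed over the measured slots of episode $n$. Put $\sigma_n=k$ for a short episode and $\sigma_n=r$ for a long one. Then, with $p=p_n$,

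$$\sum_im(i)\,\mathbb E[X(i)^2\mid\mathcal F_n,J_n]\le120\,(K\tau+\sigma_n\tau^2).$$

**Proof**: Write $\rho=\rho(p)$, and note that $\rho\le\sigma_n$. The Depround sampler has $\mathbb EX(i)^2\le\tau/p(i)+\tau^2$. The probing sampler has $X(i)=\tau$. Lemma 1(ii) settles both cases.

For the sticky sampler, put

$$y(i)=\sum_{S\ni i}\pi(S)\ge\min\Big\{\frac{p(i)}2,\frac1{4W}\Big\},\qquad \delta(i)=\min_{S\ni i}(1-\mu(S)).$$

We have $(1-\pi(S))^{W+\bar d}\ge1/2$. Also $\nu\ge\mu/2$, which gives $1-\nu(S)\ge(1-\mu(S))/2$. Thus $q(i)\ge\delta(i)y(i)/4$.

Let $s\ne t$. If $Z_s(i)Z_t(i)=1$, then slot $s$ probes an action other than $M$ containing $i$, and slot $t$ probes an action containing $i$. These two events are independent, with probabilities at most $2q(i)$ and $y(i)$. Since $W\le\tau$,

$$\mathbb EX(i)^2\le\frac{\tau+2\tau^2y(i)}{q(i)}\le\frac4{\delta(i)}\Big(\frac{2\tau}{p(i)}+6\tau^2\Big).\tag{8}$$

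We have $\delta(i)\ge1/2$ unless $i$ lies in an action $S^\circ$ with $\mu(S^\circ)>1/2$. Such an action consists of the $k$ largest coordinates of $p$. It is selected exactly when $U+k-1<k-\rho$, so $\mu(S^\circ)=1-\rho$. For $i\in S^\circ$ we then have $\delta(i)=\rho$ and $p(i)>1/2$, and $\sum_{i\in S^\circ}m(i)=\rho$. In all cases, therefore,

$$\frac{m(i)}{\delta(i)}\le2p(i),\qquad\sum_i\frac{m(i)}{\delta(i)}\le1+4\rho\le5r .$$

Multiplying (8) by $m(i)$ and summing gives $16K\tau+120r\tau^2$. ∎

The cost of an update is measured by

$$V(\Gamma;v)=\Psi(\Gamma)+\langle p[\Gamma],v\rangle-\Psi(\Gamma+v).$$

As a function of $v$, this is nonnegative, convex and zero at $v=0$. Write $V_n(v)=V(\Gamma_n;v)$.

**Lemma 4**: Let $p=p[\Gamma]$. Put $\theta=\theta_0+\theta_1$ if $\rho(p)\le L$, and $\theta=\theta_0$ otherwise. Let $a\ge0$. Suppose $v(i)\ge-a$ whenever $p(i)\le1/2$, and $v(i)\le a$ whenever $p(i)>1/2$. Then

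$$V(\Gamma;v)\le\frac{e^{a/\theta}}{2\theta}\sum_im(i)v(i)^2 .$$

**Proof**: Let $f(x)=\langle x,\Gamma\rangle-R(x)$. Let $\mathrm{kl}(x,p)$ be the Bregman divergence of $-H$, which is a sum of Bernoulli relative entropies. We claim that

$$f(x)\ge f(p)+\theta\,\mathrm{kl}(x,p)\qquad\text{for all }x\in\mathcal P.\tag{9}$$

For $\theta=\theta_0$, this follows from first-order optimality at $p$ and the convexity of $f+\theta_0H$. If $\rho(p)\le L$, Lemma 1 gives $H(p)<2r\lambda$. The convex function $\tilde f(x)=\langle x,\Gamma\rangle-\theta H(x)$ then agrees with $f$ near $p$, so $p$ minimizes it on $\mathcal P$. Hence $f(x)\ge\tilde f(x)\ge f(p)+\theta\,\mathrm{kl}(x,p)$, which proves (9).

Add $\langle x,v\rangle$ to (9), and minimize the right side over $[0,1]^K$. This gives

$$V(\Gamma;v)\le\sum_i\Big[p(i)v(i)+\theta\ln\big(1-p(i)+p(i)e^{-v(i)/\theta}\big)\Big].$$

A summand is unchanged when $(p(i),v(i))$ is replaced by $(1-p(i),-v(i))$, so assume $p(i)\le1/2$. With $z=v(i)/\theta\ge-a/\theta$, the summand is at most $\theta p(i)(e^{-z}-1+z)\le\theta p(i)z^2e^{a/\theta}/2$. ∎

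**Lemma 5**: For every action $S$, every $n_0$ and all vectors $h_n$,

$$\sum_{n\le n_0}\Big[\langle p_n-\mathbf 1_S,u_n\rangle+\langle p_{n+1}-p_n,h_n\rangle_+\Big]\le2\lambda(k\theta_0+r\theta_1)+2\sum_{n\le n_0}\big[V_n(3u_n)+V_n(-3h_n)\big],$$

where the subscript $+$ denotes the positive part.

**Proof**: The definition of $V$ gives the identity

$$V(\Gamma;v+w)=V(\Gamma;v)+V(\Gamma+v;w)+\langle p[\Gamma]-p[\Gamma+v],w\rangle.\tag{10}$$

Taking $w=-v$ shows that $\langle p[\Gamma]-p[\Gamma+v],v\rangle\ge0$.

Let $e_n=\Lambda_n-\Gamma_n$, so that $\Gamma_{n+1}-\Gamma_n=e_n+\alpha_nu_n$. Then

$$\langle p_n,u_n\rangle-\Psi(\Lambda_{n+1})+\Psi(\Lambda_n)=V_n(e_n+u_n)-V_n(e_n)\le V_n(e_n+u_n),$$

and (10) with $w=-h_n$ gives

$$\langle p_{n+1}-p_n,h_n\rangle_+\le V_n(e_n+\alpha_nu_n-h_n).$$

By convexity, each of the two right sides is at most $\frac13[V_n(3e_n)+V_n(3u_n)+V_n(-3h_n)]$.

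We have $e_1=0$. If $e_{n+1}\neq0$, then episode $n$ is short, $e_n=0$ and $e_{n+1}=(1-\alpha_n)u_n$. Apply (10) at $\Gamma_n$ with $v=\alpha_nu_n$ and $w=3e_{n+1}$, which is a positive multiple of $v$. This gives

$$V_{n+1}(3e_{n+1})\le V_n((3-2\alpha_n)u_n)\le V_n(3u_n).$$

Now sum over $n$. The proof is completed by $\Psi(\Lambda_{n_0+1})\le\langle\mathbf 1_S,\Lambda_{n_0+1}\rangle$ and $-\Psi(0)=\max R\le2\lambda(k\theta_0+r\theta_1)$, where the last step uses Lemma 1. ∎

**Theorem 1**: Under Assumptions 1–3, NONCE.M satisfies

$$Reg_T\le C\lambda\Big(\sqrt{kKT}+k\sqrt{\bar dT}+r\sqrt{BT}\Big).$$

Since $B\le8rW^*+2\bar d$, the term $r\sqrt{BT}$ may be replaced by $r^{3/2}\sqrt{W^*T}$.

**Proof**: By Lemma 2, the real and ideal learners act identically unless a slot $t\le T$ of a Depround sampler repeats an earlier action. By Lemma 1(i), this has probability at most $T^2e^{-L}\le T^{-2}$. It changes the regret by at most 1, so consider the ideal learner.

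Let $g_n$ be the sum of the loss vectors over episode $n$, and let $h_n$ be their sum over its handover block. The weights in (6) satisfy

$$\min\{2^{j-1},4\}\Pr(J_n\ge j)=\Pr(J_n+2\ge j).$$

Hence $\mathbb E[u_n\mid\mathcal F_n]=\mathbb E[g_n\mid\mathcal F_n]$, even though the last two blocks are never measured.

Sums over $n$ below run over the episodes that start by slot $T$. Whether episode $n$ does so is determined by $\mathcal F_n$. For the best action $S$, Lemma 2 therefore gives

$$Reg_T\le1+\mathbb I(B<W)\frac{rKT}B+\mathbb E\sum_n\Big[\langle p_n-\mathbf 1_S,u_n\rangle+\langle p_{n+1}-p_n,h_n\rangle\Big].\tag{11}$$

In the notation of Lemma 3, $0\le u_n(i)\le4X(i)$ if $p_n(i)\le1/2$, and $-4X(i)\le u_n(i)\le4\tau$ otherwise. Also $0\le h_n(i)\le\tau$. So Lemma 4 applies to $3u_n$ and $-3h_n$ with $a=12\tau$. Its parameter $\theta$ is at least $24b_n$, so $a/\theta\le J_n/2$. With Lemma 3,

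$$\mathbb E\big[V_n(3u_n)+V_n(-3h_n)\mid\mathcal F_n,J_n\big]\le CJ_n^2e^{J_n/2}\,\frac{b_n(K+\sigma_nb_n)}\theta .$$

The mean of $J_n^2e^{J_n/2}$ is finite because $\sqrt e<2$. For both kinds of episode,

$$\frac{K+\sigma_nb_n}{\theta}\le\frac{K+k\bar d}{\theta_0}+\frac{rB}{\theta_1}.$$

Moreover $\sum_nb_n\le2T$. Lemma 5 thus bounds the expectation in (11) by

$$2\lambda(k\theta_0+r\theta_1)+CT\Big(\frac{K+k\bar d}{\theta_0}+\frac{rB}{\theta_1}\Big).$$

If $B<W$, then $B^3\ge K^2T$, so $rKT/B\le r\sqrt{BT}$. Substituting (3) completes the proof. ∎

**Corollary**: If $k>2L$, a learner that does not know $W$ can achieve

$$Reg_T\le CL\lambda\Big(\sqrt{kKT}+k\sqrt{\bar dT}+r^{3/2}\sqrt{W^*T}\Big).$$

**Proof**: Run NONCE.M with a guess $\hat W$, initially $\bar d$. The true report of a marked slot $t$ always arrives in $[t,t+\bar d]$. It is therefore read correctly unless two different reports labelled $A_t$ arrive in that window. If this happens, skip the update, play the handover block with Depround$(p_n)$, and restart with guess $\min\{2\hat W,T\}$.

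Outside the repetition event of Theorem 1, a restart implies $\hat W<W$. So there are at most $L$ runs, all with $\hat W\le2W$. Each run starts with spread at least $k/2>L$ and needs no simulated past. The choice (5) exists whatever was played earlier, since $k>L$.

Whether a run executes episode $n$ is determined before sampler $n$ starts. The proof of Theorem 1 therefore applies to each run, conditionally on its start and against the same fixed action. In the last episode of a run, $u_n$ is defined from the true losses, and the handover term is zero, which Lemma 5 allows. Summing over the runs gives the bound. ∎

### C. Lower bound on the regret

The *echo channel* divides time into frames of $W$ slots. It delivers each report in its own slot and in every later slot of its frame. Thus $\mathcal L_t$ is the set of distinct reports created so far in the frame. This schedule is fixed in advance, and no first copy is late.

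Allowing the learner to count identical copies would not change the results. A channel that sees the actions can deliver exactly one copy of each element of this $\mathcal L_t$.

**Lemma 6**: Fix a deterministic learner and the echo channel. Let the loss vectors be i.i.d. with law $P$ or $Q$ on $\{0,1\}^K$, and let $P_S,Q_S$ be the marginals on an action $S$. The relative entropy of the observations under $P$ with respect to those under $Q$ is at most

$$\sum_Sn_S\,\mathrm{KL}(P_S\|Q_S),$$

where $n_S$ is the expected number of plays of $S$ under $P$. If $P_S$ and $Q_S$ agree outside two points $v,v'$, then $n_S$ may be replaced by

$$\frac{2T}W\Big(\frac1{P_S(v)}+\frac1{P_S(v')}\Big).$$

**Proof**: Given the past and $A_t=S$, the set $\mathcal L_t$ is a function of the current losses on $S$. The first claim follows from the chain rule and data processing.

Once $(S,v)$ and $(S,v')$ have both occurred in the frame, this function takes the same value at $v$ and $v'$. Further plays of $S$ in the frame then contribute zero. The expected number of plays until both occur is at most $1/P_S(v)+1/P_S(v')$, and there are at most $2T/W$ frames. ∎

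**Theorem 2**: For every learner there are losses and a channel satisfying Assumptions 1–3 such that

$$Reg_T\ge c\Big(\sqrt{kKT}+k\sqrt{\bar dT}+r^{-1}\sqrt{W^*T}\Big).$$

**Proof**: It suffices to use random losses and deterministic learners, and to treat the terms separately. We use $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12-\epsilon))\le4\epsilon^2$ for $\epsilon\le1/4$. Parts (a) and (b) use the echo channel. Parts (c) and (d) give known rates [17], [4] and are included for completeness.

*(a) Unused actions can be expensive.* Let $\epsilon=\frac1{20}\min\{\sqrt{W/T},(K/T)^{1/3}\}$. Give $k-1$ arms loss zero, and call the other $K'=K-k+1\ge\max\{2,K/2\}$ arms candidates. Under $P^0$, the candidates have independent $\mathrm{Ber}(\frac12)$ losses. Under $P^j$, candidate $j$ has mean $\frac12-\epsilon$ instead.

Let $S_j$ consist of $j$ and the zero-loss arms. Let $Y_j$ count the slots in which $j$ is played together with another candidate. An action with $x\ge2$ candidates has excess mean loss $(x-1)/2\ge x/4$ under $P^0$. So if $\sum_j\mathbb E^0Y_j\ge\epsilon T$, the regret under $P^0$ is at least $\epsilon T/4$.

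Otherwise apply Lemma 6, noting that $S_j$ has only two possible reports. The relative entropy between the observations under $P^0$ and $P^j$ is at most $4\epsilon^2(\mathbb E^0Y_j+8T/W)$. Its average over $j$ is at most

$$8\epsilon^3T/K+32\epsilon^2T/W<1/8.$$

By Pinsker's and Jensen's inequalities, for some $j$ the expected number of plays of $S_j$ under $P^j$ is at most $T/K'+T/4\le3T/4$. Every other action has excess mean loss at least $\epsilon$. In both cases the regret is at least

$$\epsilon T/4=\tfrac1{80}\min\{\sqrt{WT},K^{1/3}T^{2/3}\}.$$

*(b) Unused actions can run out.* Let $\epsilon=\frac1{50k}\sqrt{W/(NT)}$. Under $P^0$, with probability $\frac12$ all losses equal 1. With the remaining probability, each loss is independently 0 with probability $\frac1{2k}$ and is 1 otherwise. Obtain $P^j$ by moving mass $\epsilon$ from the all-ones vector to the vector whose only zero is at $j$. Under $P^j$, arm $j$ is better than every other arm by $\epsilon$.

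If $j\notin S$, then $P^0_S=P^j_S$. If $j\in S$, they differ at two points $v,v'$, with $P^0_S(v)\ge\frac12$ and $P^0_S(v')\ge\frac1{8k}$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(P^0_S\|P^j_S)\le\epsilon^2(4+8k)\le12k\epsilon^2.$$

There are $N$ actions containing $j$. Lemma 6 therefore bounds the total relative entropy by

$$N\cdot12k\epsilon^2\cdot20kT/W<1/8.$$

Some arm $j$ is played at most $kT/K\le T/2$ times in expectation under $P^0$, and hence at most $3T/4$ times under $P^j$. The regret is at least $\epsilon T/4=\frac1{200k}\sqrt{WT/N}$.

*(c) Exploration.* Deliver each report once, immediately. Let $\epsilon=\frac1{16}\sqrt{K/(kT)}$. Make each arm *good* independently with probability $k/(4K)\le1/8$. Losses are independent Bernoulli variables, with mean $\frac12-\epsilon$ for good arms and $\frac12$ for the others.

Let $n_i^1$ and $n_i^0$ be the expected numbers of plays of arm $i$, given that it is good and given that it is not. Then $\sum_in_i^0\le8kT/7$. Pinsker's inequality gives $n_i^1\le n_i^0+\epsilon T\sqrt{2n_i^0}$, so

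$$\frac1{KT}\sum_in_i^1\le\frac47+\frac1{4\sqrt7}<0.7 .$$

The learner thus plays good arms at most $0.7\,kT/4$ times in expectation. If $G$ is the number of good arms, an action with least mean loss contains $\min\{k,G\}\ge G-G(G-1)/k$ of them. This has expectation at least $0.75\,k/4$. The regret is at least $\epsilon kT/80\ge c\sqrt{kKT}$.

*(d) Delay.* Deliver each report once, with delay $\bar d$. On each of $\lfloor T/\bar d\rfloor$ consecutive intervals of length $\bar d$, draw a fair bit $\xi$. Give loss $\xi$ to the first $k$ arms and $1-\xi$ to the others. Any remaining slots have zero losses. On the intervals, the learner's expected loss is $k/2$ per slot. By Khintchine's inequality, the better of $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$ improves on this total by at least $ck\sqrt{\bar dT}$ in expectation.

Finally,

$$\sqrt{W^*T}\le\min\{\sqrt{WT},K^{1/3}T^{2/3}\}+\sqrt{WT/N}.$$

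The first term is covered by (a). If $k\le L$, then $r=k$ and the second is covered by (b). If $k>L$, then $N\ge2^{k-1}\ge W$ and it is covered by (c). ∎

## IV. Conclusion

The minimax regret with duplicated feedback is $\sqrt{kKT}+k\sqrt{\bar dT}+\sqrt{W^*T}$ up to logarithmic factors. The two bounds differ by $O(r^{5/2}\ln K)$, where $r\le\lceil4\log_2T\rceil$. For single play the rate is $\sqrt{(K+W)T}$.

For multiple play with fixed $\bar d$ and no limit on duplicates, there are up to three regimes. The duplicate-free rate holds while $T\le k^3K$. Beyond that horizon, the cost of playing unused subsets gives the rate $K^{1/3}T^{2/3}$. Eventually the subsets run out, and the regret per slot levels off at $\binom{K-1}{k-1}^{-1/2}$, up to factors polynomial in $k$ and $\ln K$. The exact logarithmic factors and the case $k>K/2$ remain open.
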